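\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Exact Spectral Region of Weighted Signed Edge Laplacians under Digon Sign-Symmetry and Other Cycle Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which nonzero complex numbers are eigenvalues of the edge Laplacian of a weighted, loopless, digon sign-symmetric signed digraph with $N\ge7$ nodes and weighted in-degrees at most one. The answer is an explicit region. It gives a necessary and sufficient condition for one static gain to drive the edge synchronization errors of identical linear agents to zero over all such digraphs, with any number of leader groups. The result follows from a sharp eigenvalue bound in terms of the order of a matrix and the length and number of its resonant cycles. The same bound gives the exact eigenvalue region of real $n\times n$ matrices with absolute row sums at most one when any list of signed cycles of length at most $\ell$ is forbidden and each strongly connected component has at most $d$ disjoint cycles, provided that $n\ge\max\{4\ell-1,2\ell+3\}$. For $d\ge2$ it also covers nonnegative matrices, which extends Karpelevi\v{c}'s theorem to digraphs of prescribed girth in this range of $n$. The proof uses the cycle expansion of the determinant.
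\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworks} in which some agents cooperate and others compete are commonly modeled by signed digraphs \cite{altafini,shi}. For first-order agents, the collective behavior is decided by the zero eigenvalue of the signed Laplacian. In edge coordinates \cite{zelazo}, this role passes to the signed edge Laplacian. Sekercioglu, Fontan, and Dimarogonas \cite{source} study its zero eigenvalue for digraphs with multiple leader groups, and prove that the edge synchronization errors decay exponentially. Their digraphs have no self-loops and are \emph{digon sign-symmetric}: two agents that listen to each other agree on the sign of their relation. They name discrete time as a direction for further work.

For first-order agents in continuous time, it is enough to know that the nonzero eigenvalues have positive real parts. In discrete time, or for higher-order agents, their position decides stability \cite{fax,li}. A designer who does not know the digraph therefore needs the set of all eigenvalues that the standing assumptions allow. The Gershgorin disc contains this set, but it ignores both the number of agents and the sign structure.

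For unsigned digraphs with no further restriction, this is Kolmogorov's problem on the eigenvalues of stochastic matrices. It was solved by Karpelevi\v{c} \cite{karp}, following Dmitriev and Dynkin \cite{dd}. The boundary was put in algebraic form in \cite{ito} and in polar form in \cite{kls}, and matrices that attain it are described in \cite{jp,ks}. Two new proofs appeared recently \cite{vg,torus}. Exact regions are also known for particular zero patterns \cite{vgcycle,vgtwo}, and Kellogg and Stephens \cite{kellogg} gave a sector bound in terms of the longest cycle. A different problem, in which each edge weight is bounded, is studied in \cite{agaev,cheb}. The classical method replaces a matrix by the convex hull of the entries of an eigenvector, and then builds a new matrix from this polygon. That step changes the digraph and can create short cycles. It does not preserve digon sign-symmetry or a lower bound on the girth.

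In this paper, we solve the problem under such constraints. We allow edge weights, so our upper bounds apply after scaling to the unweighted digraphs of \cite{source}, while the extremal digraphs are weighted. There are three contributions. (i) We prove a sharp eigenvalue bound that depends on the digraph only through its order and the length and number of certain \emph{resonant} cycles, under two explicit conditions on these parameters (Theorem~\ref{thm:bound}). (ii) We find the exact region for matrices of order $n\ge\max\{4\ell-1,2\ell+3\}$ with any list of forbidden signed cycles of length at most $\ell$ and a bound on the number of disjoint cycles (Theorem~\ref{thm:region}). To our knowledge, this is new even for nonnegative matrices of girth at least three. (iii) We deduce the exact spectral region of loopless digon sign-symmetric digraphs with $N\ge7$ nodes and in-degrees at most one, and a necessary and sufficient condition for synchronization over all of them (Theorem~\ref{thm:main}). Corollary~\ref{cor:edges} also accounts for the number of edges.

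Technically, we treat the weights of the cycles as independent variables in the expansion of the determinant. This gives an independence polynomial, for which we use the positivity region of Shearer \cite{shearer} and Scott and Sokal \cite{ss}. A weight shift in the spirit of Motzkin and Straus \cite{ms} deletes cycles until no three of them meet pairwise. It never creates a cycle, so it respects all our constraints. We then confine ratios of these polynomials to three half-planes. Such ratio recursions are a standard way to exclude zeros \cite{ss,pr}, and the convexity of $-\log\cos$ is a classical tool in Kolmogorov's problem. The new ingredients are the reduction for complex eigenvalues and the choice of the half-planes. Karpelevi\v{c}'s theorem is not used.

\section{Preliminaries}
\textit{Notation:} $\ii$ is the imaginary unit, $\Log$ is the principal logarithm, and $\otimes$ is the Kronecker product. $|W|$ is the entrywise absolute value of a matrix $W$. For $\Omega\subset\mathbb C$, we write $1-\Omega=\{1-z:z\in\Omega\}$.

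Let $\mathcal G_s$ be a signed digraph with nodes $\nu_1,\dots,\nu_N$ and $M$ edges. The edge $(\nu_j,\nu_i)$ has a real weight $a_{ij}\ne0$, and $a_{ij}=0$ if it is absent. The in-degree of $\nu_i$ is $\delta_i=\sum_j|a_{ij}|$. A \emph{leader group} is a strongly connected component (SCC) that no edge enters, and a \emph{root node} is a node with $\delta_i=0$. The digraph is \emph{structurally balanced} (SB) if its nodes can be split into two sets so that the negative edges are exactly those between the sets.

\begin{ass}\label{ass:graph}
For all $i,j$, we have $a_{ii}=0$, $a_{ij}a_{ji}\ge0$, and $\delta_i\le1$.
\end{ass}

The last condition is a normalization, since a common factor of the weights can be moved into the control gain.

Let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$. The incidence matrix $E_s$ and the weighted in-incidence matrix $E_{s\odot}$ have, for the edge $(\nu_j,\nu_i)$, the columns $b_j-\sign(a_{ij})b_i$ and $-a_{ij}b_i$, respectively. The signed Laplacian and the signed edge Laplacian are
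\[
L_s=E_{s\odot}E_s^\top=\mathrm{diag}(\delta_i)-[a_{ij}],\qquad L_{e_s}=E_s^\top E_{s\odot}.
\]
They have the same nonzero eigenvalues.

The digraph of a real square matrix $W=[w_{ij}]$ has an edge from $j$ to $i$ when $w_{ij}\neq0$. A \emph{cycle} $C$ of $W$ is a simple directed cycle of this digraph, possibly a loop. We denote its length by $t_C$ and the product of its entries by $\sigma_Cw_C$, where $\sigma_C=\pm1$ and $w_C>0$. Its \emph{type} is $(t_C,\sigma_C)$. Two distinct cycles \emph{meet} if they share a node, and are \emph{disjoint} otherwise. The Leibniz formula gives
\begin{equation}\label{eq:det}
\det(I-zW)=\sum_{\cS}\prod_{C\in\cS}\bigl(-\sigma_Cw_Cz^{t_C}\bigr),
\end{equation}
where $\cS$ runs over all families of pairwise disjoint cycles, including the empty one.

The \emph{Farey fractions of order $n\ge2$} are the reduced fractions in $\mathbb R$ with denominator at most $n$. Two consecutive ones, $p/q$ and $r/s$, satisfy $|qr-ps|=1$, $q+s>n$, and $q\ne s$.

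\section{Model and Problem Formulation}
Consider $N$ identical agents
\begin{equation}\label{eq:agents}
\begin{aligned}
x_i^+&=Fx_i+Gu_i,\\
u_i&=-K\sum_{j=1}^N|a_{ij}|\,[x_i-\sign(a_{ij})x_j],
\end{aligned}
\end{equation}
where $x_i^+$ is $\dot x_i$ in continuous time and $x_i(t+1)$ in discrete time. Accordingly, \emph{stable} means Hurwitz or Schur. The edge states $e=(E_s^\top\otimes I)x$ obey
\begin{equation}\label{eq:edge}
e^+=(I\otimes F-L_{e_s}\otimes GK)e.
\end{equation}
Let $\Pi$ be the spectral projector of $L_{e_s}$ for the eigenvalue zero, with $\Pi=0$ if $L_{e_s}$ is invertible. Following \cite{source}, the synchronization errors are $\bar e=((I-\Pi)\otimes I)e$. We say that the network \emph{synchronizes} if $\bar e\to0$ exponentially for every $x(0)$.

\begin{lemma}\label{lem:modal}
The network synchronizes if and only if $F-\mu GK$ is stable for every nonzero eigenvalue $\mu$ of $L_{e_s}$.
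\end{lemma}
\begin{proof}
The errors also obey \eqref{eq:edge}. The matrix $L_{e_s}$ is invertible on the range of $I-\Pi$, so this subspace lies in the range of $E_s^\top$. Hence every vector in the range of $(I-\Pi)\otimes I$ occurs as $\bar e(0)$. Triangularizing $L_{e_s}$ on that subspace, as in \cite{fax}, gives the diagonal blocks $F-\mu GK$.
\end{proof}

Our problem is thus to find all eigenvalues that Assumption~\ref{ass:graph} allows. Under that assumption, the matrix $W=I-L_s$ has absolute row sums equal to one, and it has \emph{no negative cycle of length one or two}. We therefore study matrices with restrictions on their cycles.

\section{Cycle-based Formulation}
We treat two settings together. In the \emph{signed} setting, $\Phi=\pi$. In the \emph{balanced} setting, $\Phi=2\pi$ and all cycles are required to be positive. The latter covers nonnegative matrices and SB digraphs.

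\subsection{Resonant cycles and the critical radius}
Fix $n\ge2$ and an angle $\theta$ such that $\theta/\Phi$ lies strictly between two consecutive Farey fractions $p/q$ and $r/s$ of order $n$. We label them so that $q<s$; either may be the larger fraction. A type $(t,\sigma)$, or a cycle of that type, is \emph{resonant} if
\[
\sigma=e^{\ii t\Phi p/q}.
\]
In both settings, a resonant length is a multiple of $q$. Given a positive multiple $g$ of $q$ and an integer $m\ge1$, define
\begin{equation}\label{eq:angles}
\alpha=g\Bigl|\theta-\frac{\Phi p}{q}\Bigr|,\qquad
\beta=\frac sm\Bigl|\theta-\frac{\Phi r}{s}\Bigr|.
\end{equation}
Since the two fractions differ by $1/(qs)$,
\begin{equation}\label{eq:sum}
\frac{qs}{g}\,\alpha+qm\,\beta=\Phi.
\end{equation}
The next two assumptions hold throughout this section.

\begin{ass}\label{ass:par}
$2(s+q-g)>n$ and $\alpha+\beta<\pi$.
\end{ass}

\begin{ass}\label{ass:W}
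$W$ is a real matrix of order at most $n$ with absolute row sums at most one. Its resonant cycles have length at least $g$, and no $m+1$ of them are pairwise disjoint. If $\Phi=2\pi$, all its cycles are positive.
\end{ass}

Note that $s>g$. This is clear if $g=q$. Otherwise $g\ge2q$, and $2s>n+2g-2q\ge s+g$.

The \emph{critical radius} $R\in(0,1)$ is the solution of
\begin{equation}\label{eq:R}
R^{g}\sin\beta+R^{s/m}\sin\alpha=\sin(\alpha+\beta).
\end{equation}
It exists and is unique because the left-hand side is increasing and $0<\sin(\alpha+\beta)<\sin\alpha+\sin\beta$. For $\Phi=2\pi$, $g=q$, and $m=\lfloor n/q\rfloor$, this is the equation of \cite{kls}.

Replacing $(\theta,p,r)$ by $(-\theta,-p,-r)$ changes neither $R$ nor the resonant cycles, and the spectrum of $W$ is closed under conjugation. So in the rest of this section we assume $p/q<r/s$. Put $\lambda=Re^{\ii\theta}$ and
\[
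X=-g\log R-\ii\alpha,\qquad Y=-\frac sm\log R+\ii\beta.
\]
With $\eta=R^g\sin\beta/\sin(\alpha+\beta)\in(0,1)$, equation \eqref{eq:R} gives
\begin{equation}\label{eq:line}
\eta e^X+(1-\eta)e^Y=\frac{e^{-\ii\alpha}\sin\beta+e^{\ii\beta}\sin\alpha}{\sin(\alpha+\beta)}=1.
\end{equation}

For a cycle $C$ of $W$, let $\zeta_C=\sigma_C\lambda^{-t_C}$. Call $C$ \emph{long} if $t_C\ge s+q-g$. Any two long cycles meet, by Assumption~\ref{ass:par}. A long cycle also meets every other resonant cycle, because $s+q>n$.

\begin{lemma}\label{lem:log}
Every logarithm of $\zeta_C$ can be written as $\kappa mY+hX$, with $\kappa\in\mathbb Z$ and $h\in\mathbb R$, so that the following holds.
\begin{enumerate}
\item[(i)] If $\kappa\ge1$, then $h\le0$. If, in addition, $C$ is not long, then $h\le-1$.
\item[(ii)] If $\kappa\le0$, then $h\ge1$. If $\kappa=0$, then $C$ is resonant.
\end{enumerate}
\end{lemma}
\begin{proof}
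Write $t=t_C$ and $u=\log R+\ii\theta$. Then $X=-gu+\ii\Phi gp/q$ and $mY=-su+\ii\Phi r$. A logarithm of $\zeta_C$ has the form $-tu+\ii\Phi k$, with $k\in\mathbb Z$ and $e^{\ii\Phi k}=\sigma_C$. Set
\[
\kappa=qk-pt,\qquad h=(t-\kappa s)/g.
\]
From $qr-ps=1$ we get $\kappa mY+hX=-tu+\ii\Phi k$. We also get $t-\kappa s=q(rt-sk)$, which is a multiple of $q$.

\textbf{(i)} We have $t-\kappa s\le n-s<q$, so $t-\kappa s\le0$. If $C$ is not long, then $t-\kappa s<q-g$, so $t-\kappa s\le-g$.

\textbf{(ii)} If $\kappa\le-1$, then $t-\kappa s>s>g$. If $\kappa=0$, then $k=pt/q$. Hence $C$ is resonant and $t\ge g$.
\end{proof}

\subsection{Reduction of the family of cycles}
We now keep the numbers $\zeta_C$ fixed and regard the weights $w_C\ge0$ as free variables. They need no longer come from a matrix. For a family $\cB$ of cycles of $W$, let
\[
P_\cB=\sum_{\cS\subset\cB}\prod_{C\in\cS}(-w_C),\qquad
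Z_\cB=\sum_{\cS\subset\cB}\prod_{C\in\cS}(-w_C\zeta_C),
\]
where $\cS$ runs over the pairwise disjoint subfamilies. A \emph{clique} is a family of cycles that meet pairwise. For $C\notin\cB$, let $\cB^C$ consist of the members of $\cB$ disjoint from $C$. If $\cK$ is a clique with $\cK\cap\cB=\emptyset$, then
\begin{equation}\label{eq:rec}
\begin{aligned}
P_{\cB\cup\cK}&=P_\cB-\sum_{C\in\cK}w_CP_{\cB^C},\\
Z_{\cB\cup\cK}&=Z_\cB-\sum_{C\in\cK}w_C\zeta_CZ_{\cB^C}.
\end{aligned}
\end{equation}
Weights on a family $\cC$ are \emph{subcritical} if $P_\cB>0$ for all $\cB\subset\cC$. The next fact is known \cite{shearer,ss}; we include its proof.

\begin{lemma}\label{lem:path}
If a continuous path of nonnegative weights starts at subcritical weights and $P_\cC>0$ along it, then all its points are subcritical.
\end{lemma}
\begin{proof}
At a first point that is not subcritical, all $P_\cB$ are nonnegative. By \eqref{eq:rec}, $P_\cB$ then does not increase when a cycle is added. Hence $P_\cB\ge P_\cC>0$ for all $\cB$, a contradiction.
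\end{proof}

\begin{lemma}\label{lem:reduce}
Suppose that $W$ has an eigenvalue $\rho e^{\ii\theta}$ with $\rho>R$. Then there is a family $\cC$ of cycles of $W$, with subcritical weights, such that
\begin{enumerate}
\item[(i)] $Z_\cC=0$, and $Z_\cB\neq0$ for every proper subfamily $\cB$;
\item[(ii)] no three members of $\cC$ meet pairwise.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(i)} The matrix $W'=(R/\rho)W$ has the eigenvalue $\lambda$, and $\det(I-z|W'|)>0$ for $0\le z\le1$. Give all cycles their weights in $W'$. By \eqref{eq:det}, $Z$ vanishes on the family of all cycles. Lemma~\ref{lem:path}, applied to the path $z\mapsto(w_Cz^{t_C})$, shows that these weights are subcritical. Now choose a smallest family $\cC$ that admits subcritical weights with $Z_\cC=0$. Restrictions of subcritical weights are subcritical, so (i) holds.

\textbf{(ii)} Suppose that $\cC$ contains a clique of three cycles. By \eqref{eq:rec}, $Z_\cC$ and $P_\cC$ are affine in their three weights. Keeping $Z_\cC$ constant imposes two real linear conditions, so it is constant along some nonzero direction in $\mathbb R^3$. Choose the sign of this direction so that $P_\cC$ does not decrease. The three coefficients of $P_\cC$ are negative, so the direction has a negative component. Move along it until a weight becomes zero. By Lemma~\ref{lem:path}, the weights remain subcritical. Deleting the cycle of weight zero contradicts the choice of $\cC$.
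\end{proof}

\subsection{Three invariant half-planes}
By \eqref{eq:line}, the points $e^X$, $1$, and $e^Y$ lie on a line. It is not the real axis, so it misses the origin and has an equation $\re(c_0z)=1$. Set
\[
c_1=c_0e^X,\qquad c_2=c_0e^Y.
\]
All three numbers $c_0,c_1,c_2$ have real part one. Their arguments $\phi_0,\phi_1,\phi_2\in(-\pi/2,\pi/2)$ satisfy $\phi_1=\phi_0-\alpha$ and $\phi_2=\phi_0+\beta$. For $a,b\in\{0,1,2\}$, define
\[
\Lambda_a(z)=\re(c_az),\qquad D_{ab}=\Lambda_a(\Log c_b-\Log c_a).
\]
Since $X=\Log c_1-\Log c_0$ and $Y=\Log c_2-\Log c_0$,
\begin{equation}\label{eq:values}
\begin{aligned}
\Lambda_1(X)&=-D_{10},&\Lambda_1(Y)&=D_{12}-D_{10},\\
\Lambda_2(Y)&=-D_{20},&\Lambda_2(X)&=D_{21}-D_{20}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:convex}
The following holds.
\begin{enumerate}
\item[(i)] $0=D_{11}\le D_{10}\le D_{12}$ and $0=D_{22}\le D_{20}\le D_{21}$.
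\item[(ii)] If $\Lambda_b(f)\ge1$, then $\Lambda_a(\Log f)\ge-D_{ab}$ for each $a$. The inequality is strict if $\Lambda_b(f)>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi=-\log\cos$ is convex on $(-\pi/2,\pi/2)$. We have $c_a=1+\ii\psi'(\phi_a)$ and $\Log c_a=\psi(\phi_a)+\ii\phi_a$. If $\re v>0$ and $\phi=\arg v$, it follows that
\begin{multline}\label{eq:breg}
\Lambda_a(\Log v-\Log c_a)=\log\re v\\
+\bigl[\psi(\phi)-\psi(\phi_a)-\psi'(\phi_a)(\phi-\phi_a)\bigr].
\end{multline}
The bracket is nonnegative and increases as $\phi$ moves away from $\phi_a$ on either side. Taking $v=c_b$ and using $\phi_1<\phi_0<\phi_2$ gives (i). For (ii), take $v=c_bf$. Then $\Log v=\Log c_b+\Log f$, because $v$ and $c_b$ lie in the open right half-plane. The left-hand side of \eqref{eq:breg} is therefore $D_{ab}+\Lambda_a(\Log f)$.
\end{proof}

Fix a weighted family $\cC$ as in Lemma~\ref{lem:reduce}. By Item (ii) of that lemma, \emph{the members of $\cC$ that meet a given member are pairwise disjoint}. In particular, at most $m$ of them are resonant. For $\cB\subset\cC$ and $C\in\cC\setminus\cB$, put
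\[
Q_\cB=\frac{Z_\cB}{P_\cB},\qquad \xi(C,\cB)=\zeta_C\frac{Q_{\cB^C}}{Q_\cB}.
\]
The number $\xi(C,\cB)$ is well defined and nonzero. For a nonempty clique $\cK\subset\cC\setminus\cB$, the identities \eqref{eq:rec} give
\begin{equation}\label{eq:factor}
\frac{Q_{\cB\cup\cK}}{Q_\cB}=1+\sum_{C\in\cK}\frac{w_CP_{\cB^C}}{P_{\cB\cup\cK}}\bigl(1-\xi(C,\cB)\bigr).
\end{equation}
The coefficients in this sum are nonnegative. Consequently, for each $b$,
\begin{equation}\label{eq:flip}
\Lambda_b(\xi(C,\cB))\le1\ \ \forall C\in\cK
\ \Longrightarrow\
\Lambda_b\Bigl(\frac{Q_{\cB\cup\cK}}{Q_\cB}\Bigr)\ge1.
\end{equation}

Let $\pk(\cB)$ be the largest number of pairwise disjoint resonant cycles in $\cB$. Call a pair $(C,\cB)$, with $C\in\cC\setminus\cB$, \emph{admissible} if $\cB$ contains no long cycle and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\pk(\cB)\le m-1$;
\item[(b)] $C$ is resonant and meets at most $m-1$ resonant members of $\cB$.
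\end{enumerate}
The next lemma is the main step of the paper.

\begin{lemma}\label{lem:key}
For an admissible pair $(C,\cB)$, the inequality $\Lambda_b(\xi(C,\cB))\le1$ holds for $b=0$. It holds for $b=1$ if $C$ is not long, and for $b=2$ if $C$ is not resonant.
\end{lemma}
\begin{proof}
We use induction on the size of $\cB$. List the members of $\cB$ that meet $C$ as $C_1,\dots,C_k$, \emph{with the resonant ones first}. The list may be empty. At most $m-1$ of them are resonant; under (a), this is because they are pairwise disjoint. Let $\cB_0=\cB$ and $\cB_i=\cB\setminus\{C_1,\dots,C_i\}$, so that $\cB_k=\cB^C$.

We first check that each pair $(C_i,\cB_i)$ is admissible. Condition (a) passes from $\cB$ to $\cB_i$, so suppose that (b) holds. If $C_i$ is resonant, then $C\notin\cB_i$ is one of the at most $m$ resonant cycles that meet it. Hence $(C_i,\cB_i)$ satisfies (b). If $C_i$ is not resonant, our ordering ensures that all resonant members of $\cB_i$ are disjoint from the resonant cycle $C$. Hence $\pk(\cB_i)\le m-1$, which is (a).

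Let $f_i=Q_{\cB_{i-1}}/Q_{\cB_i}$. No $C_i$ is long. By induction and \eqref{eq:flip}, we have $\Lambda_0(f_i)\ge1$ and $\Lambda_1(f_i)\ge1$ for all $i$, and $\Lambda_2(f_i)\ge1$ if $C_i$ is not resonant. By Lemma~\ref{lem:convex}, the sum $S=\sum_i\Log f_i$ satisfies
\begin{equation}\label{eq:S}
\Lambda_1(S)\ge0,\qquad\Lambda_2(S)\ge-(m-1)D_{20}.
\end{equation}
Write $\xi=\xi(C,\cB)$. Since $\xi f_1\cdots f_k=\zeta_C$, Lemma~\ref{lem:log} gives
\[
T:=\Log\xi+S=\kappa mY+hX.
\]
Suppose that $\Lambda_b(\xi)>1$. Lemma~\ref{lem:convex} and \eqref{eq:S} yield
\begin{equation}\label{eq:lower}
\Lambda_1(T)>-D_{1b},\qquad\Lambda_2(T)>-D_{2b}-(m-1)D_{20}.
\end{equation}

\emph{Case 1 ($\kappa\ge1$).} Here $h\le0$, and \eqref{eq:values} gives
\[
\Lambda_2(T)=-\kappa mD_{20}+h(D_{21}-D_{20})\le-mD_{20}.
\]
By \eqref{eq:lower}, $D_{2b}>D_{20}$, so $b=1$. If $C$ were not long, we would have $h\le-1$ and $\Lambda_2(T)\le-D_{21}-(m-1)D_{20}$, contrary to \eqref{eq:lower}. Thus $b=1$ and $C$ is long.

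\emph{Case 2 ($\kappa\le0$).} Here $h\ge1$, and \eqref{eq:values} gives
\[
\Lambda_1(T)=\kappa m(D_{12}-D_{10})-hD_{10}\le-D_{10}.
\]
By \eqref{eq:lower}, $D_{1b}>D_{10}$, so $b=2$. If $C$ were not resonant, we would have $\kappa\le-1$ and $\Lambda_1(T)\le-D_{12}$, contrary to \eqref{eq:lower}. Thus $b=2$ and $C$ is resonant.

These are exactly the two cases that the lemma excludes.
\end{proof}

\subsection{A sharp eigenvalue bound}
\begin{thm}\label{thm:bound}
Under Assumptions~\ref{ass:par} and~\ref{ass:W}, every eigenvalue $\rho e^{\ii\theta}$ of $W$ with $\rho>0$ satisfies $\rho\le R$, where $R$ is given by \eqref{eq:R}. If $mg\le n$, equality is attained by a matrix that satisfies Assumption~\ref{ass:W}. This matrix has absolute row sums equal to one and $m$ more edges than nodes. Its only cycles are $m$ disjoint resonant cycles of length $g$ and one cycle of length $s$ that meets them all.
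\end{thm}
\begin{proof}
\emph{The bound.} Suppose that $\rho>R$, and take $\cC$ from Lemma~\ref{lem:reduce}. It is nonempty because $Z_\emptyset=1$. Call a member of $\cC$ \emph{special} if it is long or resonant. The long cycles form a clique, possibly empty. Extend it to a clique $\cK$ that is maximal among cliques of special cycles. If there is no special cycle, let $\cK$ consist of any one member of $\cC$. The family $\cB=\cC\setminus\cK$ contains no long cycle.

We claim that $(C,\cB)$ is admissible for every $C\in\cK$. If $\cB$ has no resonant member, (a) holds. Otherwise, there are two cases.
\begin{itemize}
\item Suppose that $\cK$ contains a long cycle $C_0$. A resonant member of $\cB$ meets every long cycle. By maximality, $\cK$ must therefore contain a resonant cycle $C'$ that is not long. The cycle $C'$ and the resonant members of $\cB$ all meet $C_0$, so they are pairwise disjoint. This gives (a).
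\item Suppose that $\cK$ contains no long cycle. Then $C$ is resonant. If $\cK=\{C\}$, maximality shows that $C$ meets no resonant member of $\cB$. If not, another member of $\cK$ is among the at most $m$ resonant cycles that meet $C$. Either way, (b) holds.
\end{itemize}
Lemma~\ref{lem:key} and \eqref{eq:flip} now give $\Lambda_0(Q_\cC/Q_\cB)\ge1$. This contradicts $Z_\cC=0$.

\emph{Sharpness.} We adapt the sparse realizations of \cite{jp,ks}. From $mq\le mg\le n<q+s$ we get $s\ge m$. Take a cycle of length $s$, which we call the main cycle. Choose $m$ disjoint paths on it, each with between $1$ and $g$ nodes, and with $\min\{s,mg\}$ nodes in total. Close each path into a cycle of length $g$ by a return path from its last node to its first, using new intermediate nodes where needed. The result has $\max\{s,mg\}\le n$ nodes.

The first node of each chosen path has two incoming edges. Give the one on the return path the absolute weight $\eta$, and the one on the main cycle the absolute weight $1-\eta$. Every other node has one incoming edge, of absolute weight one. Tracing edges backwards shows that the only cycles are the main cycle and the $m$ added ones.

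Choose the signs so that the main cycle has sign $e^{\ii\Phi r}$ and each added cycle has sign $e^{\ii\Phi gp/q}$. If $\Phi=2\pi$, take all entries nonnegative. By \eqref{eq:det} and \eqref{eq:line}, the resulting matrix satisfies
\[
\det(I-\lambda^{-1}W)=(1-\eta e^X)^m-(1-\eta)^me^{mY}=0.\qedhere
\]
\end{proof}

\section{Spectral Regions and Exponential Stability}
We first state the result for general cycle constraints. Let $\cT$ be any set of types of length at most $\ell$, where $\ell\ge0$. We call these types \emph{forbidden}. Let $n$ and $d$ be positive integers with
\begin{equation}\label{eq:range}
n\ge\max\{4\ell-1,\,2\ell+3\},\qquad d\ge2\ \text{ if }\Phi=2\pi.
\end{equation}
If $\theta/\Phi$ is a Farey fraction of order $n$, set $R(\theta)=1$. Otherwise, let $g$ be the least length of a resonant type that is not forbidden, let
\[
m=\min\{d,\lfloor n/g\rfloor\},
\]
and define $R(\theta)$ by \eqref{eq:angles} and \eqref{eq:R}. Finally, put
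\[
\Omega_\Phi(n,d,\cT)=\{\rho e^{\ii\theta}:\theta\in\mathbb R,\ 0\le\rho\le R(\theta)\}.
\]

\begin{thm}\label{thm:region}
Assume \eqref{eq:range}. Consider the real matrices of order at most $n$ that have absolute row sums at most one, no cycle of a type in $\cT$, and at most $d$ pairwise disjoint cycles in each SCC.
\begin{enumerate}
\item[(i)] The set of their eigenvalues is $\Omega_\pi(n,d,\cT)$.
\item[(ii)] If all cycles are also required to be positive, or all entries to be nonnegative, it is $\Omega_{2\pi}(n,d,\cT)$.
\end{enumerate}
In each case, every point $R(\theta)e^{\ii\theta}$ is attained by a matrix with absolute row sums equal to one, whose digraph is strongly connected and has at most $d$ more edges than nodes.
\end{thm}
\begin{proof}
For any Farey fraction $p/q$, the least allowed resonant length $g$ equals $q$ if $q>\ell$. Otherwise, $g\le\ell+q\le2\ell$. In particular, $g\le n$. If $\theta=\Phi p/q$, a single resonant cycle of length $g$ with entries $\pm1$ has the eigenvalue $e^{\ii\theta}$. For $\Phi=2\pi$ we take all its entries equal to one. No eigenvalue has a larger modulus.

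For the other angles, we check Assumption~\ref{ass:par}. If $g=q$, then $2(s+q-g)=2s>q+s>n$. If $g>q$, then
\[
2(s+q-g)\ge2(n+1)-4\ell>n.
\]
Hence $s>g$, as noted after Assumption~\ref{ass:W}. We obtain $\alpha+\beta<\pi$ from \eqref{eq:sum} as follows. For $\Phi=\pi$, use $qs/g>1$ and $qm\ge1$. For $\Phi=2\pi$, we need $qs/g>2$ and $qm\ge2$, which is clear if $q\ge2$. If $q=1$, then $s=n$ and $g\le\ell+1$, so \eqref{eq:range} gives $s>2g$ and $m\ge2$.

Each eigenvalue belongs to the diagonal block of some SCC. This block satisfies Assumption~\ref{ass:W}, since it contains at most $\lfloor n/g\rfloor$ disjoint resonant cycles. Theorem~\ref{thm:bound} gives $\rho\le R(\theta)$. The extremal matrix of that theorem has no forbidden cycle, because $s>n/2>\ell$, and it has at most $m\le d$ disjoint cycles. Multiplying the extremal matrices by scalars in $[0,1]$ gives the rest of the region.
\end{proof}

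\begin{remark}
For nonnegative matrices of girth greater than $\ell$, Item (ii) applies with $d=n$, $g=q(\lfloor\ell/q\rfloor+1)$, and $m=\lfloor n/g\rfloor$. The case $\ell=0$ is Karpelevi\v{c}'s region in the form of \cite{kls}.
\end{remark}

We can now answer the question of Section III. For $N\ge7$, let
\[
\Omega_N=\Omega_\pi\bigl(N,N,\{(1,-1),(2,-1)\}\bigr).
\]
Explicitly, if $\theta/\pi$ lies between the consecutive Farey fractions $p/q$ and $r/s$ of order $N$, with $q<s$, then the radius of $\Omega_N$ is given by \eqref{eq:angles} and \eqref{eq:R} with $\Phi=\pi$ and
\[
g=\begin{cases}2q,&\text{if }q\le2\text{ and }p\text{ is odd},\\ q,&\text{otherwise},\end{cases}
\qquad m=\Bigl\lfloor\frac Ng\Bigr\rfloor.
\]

\begin{thm}\label{thm:main}
Let $N\ge7$, and consider all signed digraphs with $N$ nodes that satisfy Assumption~\ref{ass:graph}, with any number of leader groups.
\begin{enumerate}
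\item[(i)] The set of nonzero eigenvalues of their edge Laplacians is exactly $(1-\Omega_N)\setminus\{0\}$. Each of its points is attained by a digraph with a directed spanning tree.
\item[(ii)] The network \eqref{eq:agents} synchronizes over every one of these digraphs if and only if $F-\mu GK$ is stable for all $\mu\in(1-\Omega_N)\setminus\{0\}$.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{(i)} Theorem~\ref{thm:region}, applied to $W=I-L_s$, shows that the spectrum of $L_s$ lies in $1-\Omega_N$.

Conversely, take an extremal matrix $W$ for $R(\theta)e^{\ii\theta}$. Its diagonal is nonnegative, it has no negative cycle of length two, and its absolute row sums are one. Set $a_{ij}=w_{ij}$ for $i\ne j$, and $a_{ii}=0$. Then $\delta_i=1-w_{ii}$, Assumption~\ref{ass:graph} holds, and $L_s=I-W$. Add nodes, each with one incoming edge of weight one from this digraph, until there are $N$. The new digraph has a directed spanning tree and keeps the eigenvalue $1-R(\theta)e^{\ii\theta}$.

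To reach the other points, we show that $R(\theta)$ is continuous. Inside a Farey interval, this follows from the uniqueness of the solution of \eqref{eq:R}. At an endpoint, one of $\alpha,\beta$ tends to zero. By \eqref{eq:sum}, the other tends to $\pi/(qm)$ or $\pi g/(qs)$. Both limits lie in $(0,\pi)$, since $qm\ge2$ and $s>g$. Thus \eqref{eq:R} forces $R(\theta)\to1$.

It follows that $\Omega_N$ is compact and that its boundary is the curve $R(\theta)e^{\ii\theta}$. Every nonzero $\mu\in1-\Omega_N$ is therefore of the form $\gamma(1-R(\theta)e^{\ii\theta})$ with $0<\gamma\le1$. Multiplying all edge weights by $\gamma$ attains it.

\textbf{(ii)} This follows from (i) and Lemma~\ref{lem:modal}.
\end{proof}

If each agent normalizes its incoming weights, the number of edges gives a further sharp restriction.

\begin{corol}\label{cor:edges}
Let $N\ge7$ and $d\ge1$. Consider the signed digraphs with $N$ nodes that satisfy Assumption~\ref{ass:graph}, have $\delta_i\in\{0,1\}$ for all $i$, and have $M-N+l_1\le d$, where $l_1$ is the number of root nodes. The spectra of their Laplacians and edge Laplacians lie in
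\[
1-\Omega_\pi\bigl(N,d,\{(1,1),(1,-1),(2,-1)\}\bigr).
\]
Every nonzero point $1-R(\theta)e^{\ii\theta}$ of this region is attained.
\end{corol}
\begin{proof}
The region contains zero, which is the only eigenvalue contributed by a root node. The other SCC blocks of $I-L_s$ have no loops and no negative cycles of length two. If such a block has $k\ge2$ disjoint cycles, strong connectivity forces each of them to contain a node with at least two incoming edges. Every non-root node has at least one, so $M\ge N-l_1+k$ and $k\le d$. Theorem~\ref{thm:region} gives the inclusion. Its extremal matrices give the attainment, since adding a node with one incoming edge does not change $M-N+l_1$.
\end{proof}

\begin{remark}\label{rem:corner}
Let $\theta\to\Phi p/q$, and suppose that $qm>\Phi/\pi$. Expanding \eqref{eq:R} to first order gives
\[
1-R(\theta)\sim\Bigl|\theta-\frac{\Phi p}{q}\Bigr|\tan\frac{\Phi}{2qm}.
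\]
In the signed setting, the coefficient at $\theta=\pi/2$ is $\tan(\pi/(4\lfloor N/4\rfloor))$ under Assumption~\ref{ass:graph}, and $\tan(\pi/(4\lfloor N/2\rfloor))$ if no cycle is forbidden. For large $N$, digon sign-symmetry thus about doubles the guaranteed distance to the unit circle as $\theta\to\pi/2$. In Corollary~\ref{cor:edges} with $2\le d\le N/2$, the coefficient at $\theta=0$ is $\tan(\pi/(2d))$, whatever the number of agents.
\end{remark}

\section{Numerical Example}
Take $N=7$ and $\theta=7\pi/15$, that is, $84^\circ$. The table lists the largest modulus of an eigenvalue of $I-L_s$ with this argument, for three classes of loopless digraphs with in-degrees at most one.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Class & $p/q$ & $r/s$ & $g$ & $m$ & $R$\\
\hline\hline
SB & $1/4$ & $1/5$ & $4$ & $1$ & $0.944$\\
Digon sign-symmetric & $1/2$ & $3/7$ & $4$ & $1$ & $0.963$\\
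Arbitrary signs & $1/2$ & $3/7$ & $2$ & $3$ & $0.986$\\
\hline
\end{tabular}
\end{center}

The first row uses $\Phi=2\pi$, and the other two use $\Phi=\pi$. In the second row, \eqref{eq:R} reads
\[
R^4\sin48^\circ+R^7\sin24^\circ=\sin72^\circ.
\]
The extremal digraph is a negative cycle of length seven with one chord that closes a positive cycle of length four. The chord has absolute weight $\eta\approx0.672$, and $\lambda=Re^{\ii\theta}$ solves $\lambda^7=\eta\lambda^3-(1-\eta)$. A stability test based on SB digraphs misses this eigenvalue. A test based on arbitrary signs includes eigenvalues that Assumption~\ref{ass:graph} rules out.

\section{Conclusion}
We determined the nonzero spectral region of edge Laplacians of weighted, loopless, digon sign-symmetric digraphs with $N\ge7$ nodes and in-degrees at most one. This gives an exact test for synchronization of identical linear agents over all such digraphs, in continuous and in discrete time. The underlying bound also gives the exact regions for other lists of forbidden short cycles and for a bounded number of disjoint cycles, in the range \eqref{eq:range}. We have not determined the regions outside that range, nor which points are attained by unweighted digraphs. These questions are left for further work.

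\begin{thebibliography}{99}
\bibitem{altafini} C. Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{shi} G. Shi, C. Altafini, and J. S. Baras, ``Dynamics over signed networks,'' \emph{SIAM Rev.}, vol. 61, 2019.
\bibitem{zelazo} D. Zelazo and M. Mesbahi, ``Edge agreement: Graph-theoretic performance bounds and passivity analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{source} P. Sekercioglu, A. Fontan, and D. V. Dimarogonas, ``Edge-based synchronization over signed digraphs with multiple leaders,'' arXiv:2602.19933, 2026.
\bibitem{fax} J. A. Fax and R. M. Murray, ``Information flow and cooperative control of vehicle formations,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{li} Z. Li, Z. Duan, G. Chen, and L. Huang, ``Consensus of multiagent systems and synchronization of complex networks: A unified viewpoint,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 57, 2010.
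\bibitem{karp} F. I. Karpelevi\v{c}, ``On the characteristic roots of matrices with nonnegative elements,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 15, 1951.
\bibitem{dd} N. Dmitriev and E. Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 10, 1946.
\bibitem{ito} H. Ito, ``A new statement about the theorem determining the region of eigenvalues of stochastic matrices,'' \emph{Linear Algebra Appl.}, vol. 267, 1997.
\bibitem{kls} S. Kirkland, T. Laffey, and H. \v{S}migoc, ``The Karpelevi\v{c} region revisited,'' arXiv:2005.02452, 2020.
\bibitem{jp} C. R. Johnson and P. Paparella, ``A matricial view of the Karpelevi\v{c} theorem,'' arXiv:1611.06970, 2016.
\bibitem{ks} S. Kirkland and H. \v{S}migoc, ``Stochastic matrices realising the boundary of the Karpelevi\v{c} region,'' arXiv:2110.01040, 2021.
\bibitem{vg} B. F. Verbeken and V. Ginis, ``A proof of the Karpelevi\v{c} theorem via invariant polygons,'' arXiv:2609.26058, 2026.
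\bibitem{torus} ``A proof of the Karpelevi\v{c} theorem by cycles on a torus,'' arXiv:2612.43093.
\bibitem{vgcycle} B. F. Verbeken and V. Ginis, ``On the spectral region of $n$-cycle stochastic matrices,'' arXiv:2606.10143, 2026.
\bibitem{vgtwo} B. F. Verbeken and V. Ginis, ``The eigenvalue region of a family of Markov chains with randomness confined to two states,'' arXiv:2609.31768, 2026.
\bibitem{kellogg} R. B. Kellogg and A. B. Stephens, ``Complex eigenvalues of a non-negative matrix with a specified graph,'' \emph{Linear Algebra Appl.}, vol. 20, 1978.
\bibitem{agaev} R. Agaev and P. Chebotarev, ``On the spectra of nonsymmetric Laplacian matrices,'' \emph{Linear Algebra Appl.}, vol. 399, 2005.
\bibitem{cheb} P. Chebotarev, ``Digraph Laplacian spectra: The 2005 polygon conjecture fails for all orders above four,'' arXiv:2610.14100, 2026.
\bibitem{shearer} J. B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol. 5, 1985.
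\bibitem{ss} A. D. Scott and A. D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol. 118, 2005.
\bibitem{ms} T. S. Motzkin and E. G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol. 17, 1965.
\bibitem{pr} H. Peters and G. Regts, ``On a conjecture of Sokal concerning roots of the independence polynomial,'' \emph{Michigan Math. J.}, vol. 68, 2019.
\end{thebibliography}
\end{document}
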